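\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{\Alph{hypothesis}}

\newcommand{\PW}{\textsc{Possible Winner}\xspace}
\newcommand{\CHC}{\textsc{Chain Completion}\xspace}
\newcommand{\YES}{\textsc{Yes}\xspace}
\newcommand{\NO}{\textsc{No}\xspace}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\BPP}{\ensuremath{\mathsf{BPP}}\xspace}
\newcommand{\CC}{\mathcal C}
\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathcal D}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}

\title{How Much Missing Information Makes\\ Possible Winners Hard in Noisy Elections?}
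\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A candidate is a possible winner of an election with partial votes if it wins in some completion of the votes. For the Borda, Copeland, and maximin rules, deciding this is \NP-complete even when each vote leaves only $t=2$ pairs of candidates undetermined. We ask what becomes of such thresholds under noise. An adversary chooses $n$ partial votes over $m$ candidates, and each vote is then replaced, with a fixed probability, by a uniformly random ranking.

For every scoring rule we give an algorithm that runs in time $2^{O(\sqrt t)}\poly(m,n)$, never errs, and gives up with probability $O(t\sqrt{m/n})$. So with enough voters, $O(\log^2 m)$ undetermined pairs per vote can be handled in polynomial time. For a wide class of scoring rules that includes Borda, we show that the order $\log^2 m$ is exact, assuming that refuting random 3XOR systems takes exponential time. For $k$-approval and $k$-veto with constant $k$, no bound on $t$ is needed. Giving up is unavoidable if Learning with Errors is hard: for Borda with $t=2$, our algorithm gives up with probability $O(n^{-1/2})$, this exponent is optimal, and no exact algorithm has polynomial expected running time. For Copeland and maximin, noisy elections with $t=2$ cannot be decided in polynomial time even with probability $3/4$, unless $\NP\subseteq\BPP$.
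\end{abstract}

\section{Introduction}

A voting rule turns the rankings of a group of agents into a joint decision. Often the rankings are only partly known, because elicitation is still in progress or because some voters cannot compare some candidates. One then wants to know which candidates are still in the race. Konczak and Lang~\cite{KL05} formalized this as the \PW problem, which asks whether given partial orders can be completed so that a given candidate wins.

The worst-case answer is discouraging. The problem is \NP-complete for most common rules~\cite{XC11}, including every pure scoring rule other than plurality and veto~\cite{BD10,BR12}. Much of the hardness persists for ballots of special shapes~\cite{Ken18,CK20}. The problem is fixed-parameter tractable in the total number of undetermined pairs~\cite{BHN09}, but that number usually grows with the electorate. Dey and Misra~\cite{DM17} studied the number $t$ of undetermined pairs \emph{per vote} and located the point at which hardness begins. It begins very early: at $t=2$ for Borda and maximin, and at $t=4$ for $k$-approval.

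These thresholds are meant to tell us how much missing information an election can tolerate. However, the reductions behind them tune the scores or pairwise margins of the candidates to within a point or two, and a few stray votes ruin the tuning. This leaves open whether two undetermined pairs are a real obstacle, and if they are not, how many are.

Smoothed analysis~\cite{ST04} is designed for such questions. It was proposed for social choice by Baumeister, Hogrebe, and Rothe~\cite{BHR20} and by Xia~\cite{Xia20}, and has been applied to axioms~\cite{Xia20,FHP22} and to winner determination from complete votes~\cite{XZ21,XZ22}. Earlier, Procaccia and Rosenschein~\cite{PR07} studied manipulation on random inputs, and Bachrach, Betzler, and Faliszewski~\cite{BBF10} studied random completions of a fixed profile. We know of no earlier smoothed analysis of \PW.

\subsection{Our Contribution}

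In our model, an adversary chooses $n$ partial votes over $m$ candidates. Each vote is then independently replaced by a uniformly random ranking with probability $\eps$, where $\eps\in(0,1)$ is any constant. The algorithm must solve \PW on the resulting profile. We show the following.

\begin{itemize}
\item For every scoring rule, there is an algorithm with running time $2^{O(\sqrt t)}\poly(m,n)$ that never errs and gives up with probability $O(t\sqrt{m/n})$. The running time is polynomial for $t=O(\log^2m)$. If the score vector is constant except at boundedly many top and bottom positions, the running time is polynomial for arbitrary partial votes [Theorem~\ref{thm:alg}].

\item The order $\log^2m$ is exact for every scoring rule whose scores drop by a non-negligible amount away from the two ends of the ranking. This assumes that refuting random 3XOR systems takes exponential time [Theorem~\ref{thm:log}]. For Borda we also give lower bounds under worst-case assumptions. In particular, the randomized Exponential Time Hypothesis implies hardness for some polylogarithmic $t$ [Theorem~\ref{thm:chain}].

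\item For Borda with $t=2$, our algorithm gives up with probability $O(n^{-1/2})$. If Learning with Errors is hard, then no polynomial time algorithm that never errs achieves $\poly(m)\,n^{-1/2-\delta}$ for any $\delta>0$, and no exact algorithm has polynomial expected running time [Theorem~\ref{thm:lwe}].

\item For maximin and Copeland$^\alpha$ with $t=2$, no polynomial time algorithm is correct even with probability $3/4$, unless $\NP\subseteq\BPP$ [Theorem~\ref{thm:pairwise}].
\end{itemize}

Table~\ref{tbl:summary} compares the two settings. Borda and maximin have the same threshold in the worst case, and noise separates them. Under our hypotheses, Borda has two thresholds. At $t=2$ the adversary can make hard instances occur with inverse polynomial probability. Only beyond order $\log^2m$ can it make them typical.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
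\begin{tabular}{|l|c|c|c|}\hline
Voting rule & Worst-case threshold~\cite{DM17} & Easy under noise & Hard under noise\\\hline\hline
$k$-approval, $k$-veto & $t=4$ & every $t$ & --\\\hline
$(2,1,\dots,1,0)$ & $t=m-1$ & every $t$ & --\\\hline
Borda & $t=2$ & $t=O(\log^2m)$ & $t=\omega(\log^2m)^\dagger$\\\hline
$\lfloor m/2\rfloor$-approval & $t=4$ & $t=O(\log^2m)$ & $t=\omega(\log^2m)^\dagger$\\\hline
Maximin, Copeland$^{0,1}$ & $t=2$ & $t\le1$~\cite{DM17} & $t\ge2^{\,\ddagger}$\\\hline
\end{tabular}
\caption{Summary of results. In the first row, $k\ge2$ is constant. ``Easy'' means solvable in polynomial time with probability $1-o(1)$ when $n\ge m^2$. $^\dagger$Under Hypothesis~\ref{hyp:xor}. $^\ddagger$Unless $\NP\subseteq\BPP$.}\label{tbl:summary}
\end{table}

The algorithm rounds a linear program, an approach used for coalitional manipulation by Xia, Conitzer, and Procaccia~\cite{XCP10}. The exponent $\sqrt t$ comes from counting integer partitions. The lower bound for $t=2$ cannot work by amplifying score gaps beyond the noise, since the linear program solves instances with large gaps. Instead, we build votes that can cancel the noise in all scores except for a residue in a finite group, and we plant a hard problem in that residue.

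\section{Preliminaries}

Let $\CC$ be a set of $m\ge2$ candidates. A \emph{complete vote} is a linear order on $\CC$ and a \emph{partial vote} is a partial order. A pair of candidates is \emph{undetermined} in a vote if the vote does not compare them. A \emph{profile} $\PP$ is a list of $n$ partial votes, each with at most $t\ge1$ undetermined pairs. A \emph{completion} extends every vote to a linear order. Logarithms are to base two.

\textbf{Scoring rules.} A scoring rule specifies for each $m$ rational numbers $s_1\ge\dots\ge s_m$ with $s_1>s_m$, computable in time $\poly(m)$. A candidate receives $s_j$ points for each vote that ranks it $j$th from the top. Borda has $s_j=m-j$. The $k$-approval rule gives one point to each of the first $k$ positions, and $k$-veto to all but the last $k$.

\textbf{Copeland$^\alpha$ and maximin.} The margin $\DD(x,y)$ is the number of votes that rank $x$ above $y$ minus the number that rank $y$ above $x$. For $\alpha\in[0,1]$, Copeland$^\alpha$ gives $x$ one point for each positive margin and $\alpha$ points for each zero margin. The maximin score of $x$ is $\min_{y\ne x}\DD(x,y)$.

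Under each of these rules, the candidates with the highest score win.

\begin{definition}[\PW]
The input is a profile $\PP$ and a candidate $c$. The question is whether $c$ is among the winners of some completion of $\PP$. We call the other candidates \emph{rivals}.
\end{definition}

\textbf{Noisy elections.} Fix a rational constant $\eps\in(0,1)$. The random profile $\PP^\eps$ is obtained from $\PP$ by replacing each vote, independently with probability $\eps$, by a uniformly random complete vote. Votes that are not replaced \emph{survive}. An algorithm receives $(\PP^\eps,c)$ and has to decide that instance.

\begin{definition}
An algorithm \emph{succeeds} for given $m,n,t$ if, for every $\PP$ with these parameters and every $c$, it is correct on $(\PP^\eps,c)$ with probability at least $3/4$. An algorithm is \emph{errorless} if on every input it either answers correctly or gives up. Its \emph{failure probability} is the maximum, over $\PP$ and $c$, of the probability that it gives up on $(\PP^\eps,c)$.
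\end{definition}

\textbf{Hardness assumptions.} A \emph{3XOR system} is a list of equations modulo two, each on three distinct variables. In a random system, the equations are independent and uniform.

\begin{hypothesis}[Random 3XOR is exponentially hard]\label{hyp:xor}
For every constant $D$ there is $\delta>0$ such that no randomized algorithm with running time $2^{\delta\nu}$ does both of the following on systems with $\nu$ variables and $D\nu$ equations. It accepts, with probability at least $2/3$, every system in which three quarters of the equations can be satisfied. It rejects, with probability at least $2/3$, a $1-o(1)$ fraction of all systems.
\end{hypothesis}

This is an exponential-time form of the conjectures of Feige~\cite{Fei02} and Alekhnovich~\cite{Ale03}. It is supported by linear lower bounds on the degree of sum-of-squares refutations~\cite{Gri01,Sch08}.

\begin{hypothesis}[Learning with Errors]\label{hyp:lwe}
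Let $q$ be the least prime with $q\ge d^3$ and $q\equiv3\pmod4$. Let $H=[A\mid I]$, where $A\in\ZZ_q^{d\times d}$ is uniform. Let $e\in\ZZ^{2d}$ have independent entries, each a rounded Gaussian of standard deviation $\sqrt d$. No randomized polynomial time algorithm distinguishes $(H,He)$ from $(H,u)$, for uniform $u\in\ZZ_q^d$, with advantage $1-o(1)$.
\end{hypothesis}

Here $q=O(d^3)$, and $\|e\|_\infty\le d$ with probability $1-o(1)$. By~\cite{Reg09,ACPS09}, Hypothesis~\ref{hyp:lwe} holds unless a polynomial time quantum algorithm approximates the length of a shortest vector in every lattice within a polynomial factor.

Two of our reductions sample their votes. A \emph{mixture} is a list of distributions on votes, with nonnegative weights of total $Z$. To draw a vote, choose a distribution with probability proportional to its weight and sample from it. Let $\PP$ consist of $n$ independent draws. We \emph{normalize} a sum over the votes of $\PP^\eps$ by multiplying it by $Z/((1-\eps)n)$. Hoeffding's inequality gives the following.

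\begin{observation}\label{obs:sample}
Let $F$ assign a number in $[-1,1]$ to each vote, possibly depending on the distribution it came from, and let $F$ have mean zero on replacement votes. The normalized sum of $F$ is within $\xi$ of the weighted sum of the means of $F$ in the mixture, except with probability at most $2\exp(-n(1-\eps)^2\xi^2/(2Z^2))$.
\end{observation}

We ignore the negligible error incurred by sampling with fair coins.

\section{Results}

We treat general scoring rules first, then Borda, and finally the two pairwise rules. All lower bounds apply to randomized algorithms.

\subsection{Scoring Rules}

The following two classes behave differently under noise.

\begin{definition}
A scoring rule is \emph{almost constant} if there is a constant $k$ such that $s_{k+1}=s_{m-k}$ for all $m>2k$. It is \emph{broad} if there is a constant $a$ such that, for all large $m$ and $k=\lceil\log^3m\rceil$,
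\[ s_k-s_{m+1-k}\ \ge\ m^{-a}(s_1-s_m). \]
\end{definition}

For constant $k$, the $k$-approval and $k$-veto rules are almost constant, as are $(2,1,\dots,1,0)$ and every rule that rewards only the first $k$ positions. Borda, $\lfloor m/2\rfloor$-approval, and the harmonic rule $s_j=1/j$ are broad.

\begin{theorem}\label{thm:alg}
For every scoring rule, \PW has a deterministic errorless algorithm with running time $2^{O(\sqrt t)}\poly(m,n)$ and failure probability $O(t\sqrt{m/(\eps n)})$. For Borda, the failure probability is $O((1+t/m)/\sqrt{\eps n})$. For an almost constant rule, the running time can be made $\poly(m,n)$ and the failure probability $O(\sqrt{m/(\eps n)})$, for every $t$. Every \YES answer comes with a winning completion.
\end{theorem}

A \emph{fractional completion} assigns to each vote a probability distribution on its completions, and gives each candidate its expected score. Let $V$ be the maximum, over fractional completions, of the score of $c$ minus the highest score of a rival. The next three lemmas show that $V$ can be computed, that it decides the instance unless it is close to zero, and that it is rarely close to zero.

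\begin{lemma}\label{lem:lp}
The value $V$ and a fractional completion attaining it can be computed in time $2^{O(\sqrt t)}\poly(m,n)$.
\end{lemma}

\begin{proof}
Call $U\subseteq\CC$ a \emph{top set} of a partial vote if $x\succ y$ and $y\in U$ imply $x\in U$. Fix one completion of the vote, and let the members of a top set $U$ have positions $u_1<\dots<u_j$ in it. Then $u_i-i$ counts the nonmembers placed above the $i$th member. Each of them forms an undetermined pair with that member. So the sequence $(u_i-i)_i$ is nonnegative and nondecreasing, has sum at most $t$, and determines $U$. An integer $r$ has at most $e^{\pi\sqrt{2r/3}}$ partitions. Hence the vote has at most $(m+1)2^{O(\sqrt t)}$ top sets.

As in dynamic programs for scheduling with precedence constraints~\cite{SB78}, form a digraph on the top sets. It has an arc from $U$ to each top set $U\cup\{x\}$ with $x\notin U$, and this arc awards $s_{|U|+1}$ points to $x$. The digraph can be built by a search from $\emptyset$. Its paths from $\emptyset$ to $\CC$ are exactly the completions. Thus $V$ is the value of a linear program with one unit flow per vote. Decomposing the flows into paths gives the fractional completion.
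\end{proof}

Each completion of a vote awards a vector of points in $\mathbb Q^\CC$. Let $L>0$ bound the $\ell_1$ distance between the vectors of any two completions of the same vote. The next lemma follows the rounding argument of Beck and Fiala~\cite{BF81}.

\begin{lemma}\label{lem:round}
From a fractional completion we can compute, in time polynomial in its size, a completion in which the score of each candidate differs by at most $L$.
\end{lemma}

\begin{proof}
Let $S_i$ be the set of completions of vote $i$ that have positive probability, and let $N=\sum_i(|S_i|-1)$. Let $\rho_i(x)$ be the difference between the largest and the smallest number of points that $x$ receives in $S_i$, and put $\rho(x)=\sum_i\rho_i(x)$. Comparing all members of $S_i$ with a fixed one gives $\sum_x\rho_i(x)\le L(|S_i|-1)$.

Suppose $N>0$. Then fewer than $N$ candidates have $\rho(x)>L$. The probabilities have $N$ degrees of freedom, so we can change them while preserving the scores of these candidates, until some probability becomes zero. Repeat until $N=0$. The sets $S_i$ only shrink. So the score of $x$ is unchanged until $\rho(x)\le L$ first holds, and from then on it stays in an interval of length at most $L$.
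\end{proof}

The third lemma uses the antichain argument of Erd\H{o}s~\cite{Erd45} for the Littlewood--Offord problem.

\begin{lemma}\label{lem:anti}
Let $1\le k\le m/2$ and suppose $\gamma=s_k-s_{m+1-k}>0$. For every $\PP$, the value $V$ of $\PP^\eps$ satisfies
\[ \Pr[\,0\le V<2L\,]=O\Big((1+L/\gamma)\sqrt{m/(k\eps n)}\Big). \]
\end{lemma}

\begin{proof}
Call a vote \emph{useful} if it is a replacement vote with $c$ in position $j$ or $m+1-j$ for some $j\le k$. The number $h$ of useful votes is binomial with mean $\mu=2k\eps n/m$, and we may assume $\mu\ge1$. By Chebyshev's inequality, $h\ge\mu/2$ except with probability at most $4/\mu$.

Condition on everything except the choice between $j$ and $m+1-j$ in each useful vote. In particular, the order of the rivals in these votes is fixed. What remains is a uniform point of $\{0,1\}^h$, where $1$ stands for the higher position. Changing a $0$ to a $1$ gives $c$ at least $\gamma$ more points and gives no rival more points. So it increases $V$ by at least $\gamma$.

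Therefore a chain in $\{0,1\}^h$ contains at most $\lceil2L/\gamma\rceil$ points with $0\le V<2L$. A uniformly random maximal chain contains any given point with probability at least $1/\binom{h}{\lfloor h/2\rfloor}\ge\sqrt h/2^h$. So the fraction of points with $0\le V<2L$ is at most $\lceil2L/\gamma\rceil/\sqrt h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Compute $V$. If $V<0$, answer \NO. If $V\ge2L$, Lemma~\ref{lem:round} gives a completion in which $c$ wins, and we answer \YES. Otherwise give up.

Two completions of a vote disagree on at most $t$ pairs, so they are connected by at most $t$ swaps of adjacent candidates. We may therefore take $L=2t\max_j(s_j-s_{j+1})$. Lemma~\ref{lem:anti} with $k=1$ has $L/\gamma\le2t$ and gives the general bound. For Borda, take $k=\lceil m/4\rceil$, so that $L=2t$ and $\gamma\ge(m-1)/2$.

Now let the rule be almost constant, with constant $k_0$. The points awarded by a completion depend only on its first $k_0$ and last $k_0$ candidates. There are at most $m^{2k_0}$ choices for these, and each is easily tested for consistency with the vote. So the linear program has polynomial size for every $t$. We may take $L=4k_0(s_1-s_m)$ and apply Lemma~\ref{lem:anti} with $k=1$.
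\end{proof}

We now show that for broad rules the algorithm handles the right order of missing information.

\begin{theorem}\label{thm:log}
Assume Hypothesis~\ref{hyp:xor} and fix a broad scoring rule. For every sufficiently large integer $b$ and every constant $A$, there is a constant $C$ such that no algorithm with running time $(m+n)^A$ succeeds for all large $m$ with $n=m^b$ and $t=\lfloor C\log^2m\rfloor$. In particular, no polynomial time algorithm succeeds for all large $m$ with $n=m^b$ and $t=\omega(\log^2m)$.
\end{theorem}

Scale the scores so that $s_1=1$ and $s_m=0$. Let $Q$ be a partial order on $w$ elements, of which $R$ are red and the rest are blue, with $0<R<w$. Fix an offset $h\ge0$ with $h+w<m$. For a linear extension $\pi$ of $Q$ that puts element $x$ in position $\pi(x)$ from the top, define
\[ \cost(\pi)=\sum_{x\text{ red}}s_{h+\pi(x)}. \]
We first show that deciding noisy elections is enough to estimate the minimum cost.

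\begin{lemma}\label{lem:embed}
Given $Q$, $h$, rationals $\tau\in[0,R]$ and $\eta\in(0,1]$, and $n\ge m^7/\eta^2$, we can sample in polynomial time a profile $\PP$ of $n$ votes with $t\le\binom w2$ and the following property. With probability $1-o(1)$ as $m\to\infty$, the candidate $c$ is a possible winner of $\PP^\eps$ if $\min_\pi\cost(\pi)\le\tau$, and is not if $\min_\pi\cost(\pi)\ge\tau+\eta$.
\end{lemma}

\begin{proof}
Call $R$ of the rivals red. Let $\kappa=1-(s_2+\dots+s_m)/(m-1)$, so that $\kappa\ge1/(m-1)$. We use a mixture of three distributions.
\begin{enumerate}
\item With weight $1$, a vote that has a copy of $Q$ in positions $h+1,\dots,h+w$, is otherwise complete, and ranks $c$ last. The red rivals are assigned to the red elements by a uniformly random bijection. The other rivals fill the other places in a fixed way.
\item With weight $(\tau+\eta/2)/(R\kappa)$, a uniformly random complete vote with $c$ first.
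\item With weight $2m^2$, a uniformly random complete vote in which $c$ and the red rivals occupy the first $R+1$ positions.
\end{enumerate}
The second part gives $c$ a weighted expected lead of $(\tau+\eta/2)/R$ over every rival. The third gives $c$ an expected lead of zero over each red rival. Over any other rival, it gives a lead of $2m^2$ times the average of $s_i-s_j$ over $i\le R+1<j$. This is at least $2$, because of the term $s_1-s_m$.

Suppose $\cost(\pi)\le\tau$, and complete all votes of the first kind according to $\pi$. In such a vote, $c$ gets no points, a red rival gets at most $\tau/R$ in expectation, and any other rival gets at most $1$. So the weighted expected lead of $c$ over every rival is at least $\eta/(2R)$.

Suppose instead that all costs are at least $\tau+\eta$. Every completion of a vote of the first kind then gives the red rivals at least $(\tau+\eta)/R$ points on average. Even for completions that minimize this average, the weighted expected score of $c$ falls short of the average red score by at least $\eta/(2R)$.

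The total weight is at most $5m^2$. By Observation~\ref{obs:sample} with $\xi=\eta/(4m)$, all these differences have the same signs in $\PP^\eps$, except with probability $me^{-\Omega(m)}$.
\end{proof}

Next we turn a 3XOR system into a partial order of linear size. The incidence structure of literals and conjunctions is Feige's~\cite{Fei02}. Amb\"uhl, Mastrolilli, and Svensson~\cite{AMS07} used a related comparison of structured and quasi-random instances for scheduling. To handle arbitrary score vectors, we need to control every prefix of the extension.

Let $\zeta=10^{-4}$ and $D=2/\zeta^2$, and take a system with $\nu$ variables and $D\nu$ equations. A \emph{literal} is a variable together with a value. The order $Q$ has $2D$ red copies of each literal. Each equation has four satisfying assignments to its three variables. For each of them, $Q$ has a blue element that lies below all copies of its three literals. There are no other relations. Thus $Q$ has $R=4D\nu$ elements of each color, and $w=2R$.

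Let $x_\pi(j)$ be the number of red elements among the first $j$ elements of $\pi$, divided by $R$. Let $f$ be the inverse of the function $x\mapsto x+x^3$. Then $f'\le1$ everywhere and $f'\ge1/4$ on $[0,2]$.

\begin{lemma}\label{lem: xor}
The following hold as $\nu\to\infty$.
\begin{enumerate}
\item[(a)] For a random system, with probability $1-o(1)$, we have $x_\pi(j)\ge f(j/R)-\zeta$ for all $\pi$ and $j$.
\item[(b)] Suppose that three quarters of the equations can be satisfied and that each variable occurs at most $\sqrt\nu$ times. Then some $\pi$ has $x_\pi(j)\le f(j/R)+\zeta$ for all $j$, and $x_\pi(j)\le f(j/R)-30\zeta$ for $R/2<j\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a set $S$ of literals. A random blue element of a random equation corresponds to a uniform triple of literals on distinct variables. So the fraction of blue elements whose three literals lie in $S$ has mean $(|S|/2\nu)^3+O(1/\nu)$. By Hoeffding's inequality, it exceeds $(|S|/2\nu)^3+\zeta$ with probability at most $e^{-\zeta^2D\nu}=e^{-2\nu}$. With probability $1-o(1)$, this happens for none of the $4^\nu$ sets $S$.

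Take a prefix of length $j$ with $xR$ red elements, and let $S$ consist of the literals all of whose copies are in the prefix. Then $|S|/2\nu\le x$, so the prefix has at most $(x^3+\zeta)R$ blue elements. Hence $j/R\le x+x^3+\zeta$, which gives $f(j/R)\le x+\zeta$.

(b) Fix an assignment that satisfies a fraction $(1+\phi)/2$ of the equations, with $\phi\ge1/2$. Independently, give each true literal a uniform time in $[0,1/2]$ and each false literal a uniform time in $[1/2,1]$. List the red elements in order of time, and insert each blue element as soon as possible.

By time $\sigma$, a true literal has appeared with probability $\alpha=\min(1,2\sigma)$, and a false one with probability $\beta=\max(0,2\sigma-1)$. The expected number of blue elements listed so far is $\alpha^3+3\alpha\beta^2$ for a satisfied equation, and $3\alpha^2\beta+\beta^3$ for a violated one. These numbers equal $((\alpha+\beta)^3\pm(\alpha-\beta)^3)/2$. So the expected fractions of red and blue elements listed by time $\sigma$ are
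\[ \sigma\qquad\text{and}\qquad\sigma^3+\phi\min(\sigma,1-\sigma)^3. \]
Each equation shares variables with at most $3\sqrt\nu$ others, so both fractions have variance $o(1)$. Apply Chebyshev's inequality on a fine grid of times, and use monotonicity between grid points. We get an outcome $\pi$ in which both fractions are within $o(1)$ of their means at all times.

Thus for every $j$ there is a time $\sigma$ with
\[ x_\pi(j)=\sigma+o(1),\qquad j/R=\sigma+\sigma^3+\phi\min(\sigma,1-\sigma)^3+o(1). \]
Since $f'\ge1/4$, this gives $f(j/R)\ge x_\pi(j)+\min(\sigma,1-\sigma)^3/8-o(1)$. If $1/2<j/R\le1$, then $0.3<\sigma<0.7$. The claim follows because $0.3^3/8>30\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $a$ be the constant in the definition of a broad rule, and let $b\ge2a+10$. Let $\delta$ be given by Hypothesis~\ref{hyp:xor} for our $D$. For a system with $\nu$ variables, put $m=2^{\lceil\delta'\nu\rceil}$, where $\delta'>0$ is a small constant chosen below. Then $w=O(\log m)$, and $\binom w2\le C\log^2m$ for $C=32(D/\delta')^2$.

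We first choose where to place $Q$ in the ranking. Let $\ell=R/2$. For $i\ge0$ let $d_i=s_{i\ell+1}-s_{(i+1)\ell+1}$, where $s_j=0$ for $j>m$. Since the rule is broad, some $i_0$ has $d_{i_0}\ge m^{-a-1}$ and $\log^3m-2\ell\le i_0\ell\le m-\log^3m$. Choose $i$ to maximize $d_i2^{-|i-i_0|}$. Then
\[ d_i\ge m^{-a-1},\qquad|i-i_0|\le(a+1)\log m,\qquad d_{i-1}+d_{i+1}+d_{i+2}\le8d_i. \]
Put $h=(i-1)\ell$. As $|i-i_0|\ell=O(\log^2m)$, we have $h\ge0$ and $h+w<m$ for large $\nu$.

Summation by parts gives
\[ \cost(\pi)=Rs_{h+w}+R\sum_{j=1}^{w-1}(s_{h+j}-s_{h+j+1})\,x_\pi(j). \]
The differences $s_{h+j}-s_{h+j+1}$ with $R/2<j\le R$ sum to $d_i$, and the others sum to at most $8d_i$. Let $B$ be the value of the right-hand side when $x_\pi(j)$ is replaced by $f(j/R)$. Note that $f(1/2)Rd_i\le B\le R$. In case~(a) of Lemma~\ref{lem: xor}, every extension has cost at least $B-9\zeta Rd_i$. In case~(b), some extension has cost at most $B-22\zeta Rd_i$. Compute a rational $\tau$ between $B-22\zeta Rd_i$ and $B-10\zeta Rd_i$, and put $\eta=\zeta d_i$. Then $n=m^b\ge m^7/\eta^2$ for large $m$.

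Suppose that an algorithm as in the statement exists. We accept the system at once if some variable occurs more than $\sqrt\nu$ times, which happens with probability $o(1)$ for a random system. Otherwise we sample $\PP$ by Lemma~\ref{lem:embed}, run the algorithm on $(\PP^\eps,c)$, and accept if it says \YES. This procedure meets both requirements of Hypothesis~\ref{hyp:xor}, with probability $3/4-o(1)$. Its running time is polynomial in $m$, with an exponent that does not depend on $\delta'$. For small $\delta'$ this is less than $2^{\delta\nu}$, a contradiction.
\end{proof}

\subsection{Borda Voting Rule}

For Borda, Lemma~\ref{lem:embed} also gives lower bounds from worst-case assumptions. The \CHC problem asks whether a given bipartite graph has a supergraph, on the same two sides and with at most a given number of edges, in which the neighborhoods of the vertices on one side are nested. It is \NP-complete~\cite{Yan81}. The randomized Exponential Time Hypothesis states that, for some $\delta>0$, no randomized algorithm solves 3SAT on $\nu$ variables in time $O(2^{\delta\nu})$.

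\begin{theorem}\label{thm:chain}
Suppose that a polynomial time algorithm succeeds for Borda for all large $m$, with $n=m^9$ and $t=t(m)$.
\begin{enumerate}
\item If $t(m)\ge m^\delta$ for some $\delta>0$, then $\NP\subseteq\BPP$.
\item If $t(m)\ge\log^{C}m$, for a suitable absolute constant $C$, then the randomized Exponential Time Hypothesis fails.
\item If $t(m)=\omega(\log^2m)$, then \CHC on $w$ vertices has a randomized algorithm with running time $O(2^{\delta w})$ for every $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Color the two sides of the graph red and blue, and let $Q$ put each red vertex above its neighbors. Take $h=0$. Under a linear extension, the total Borda score of the red elements is $R(m-w)+\binom R2$ plus the number of red--blue pairs in which red is higher. These pairs form a supergraph with nested neighborhoods, and every such supergraph arises in this way. So Lemma~\ref{lem:embed}, with $\eta=1/(m-1)$, solves \CHC in randomized time $\poly(m)$ whenever $m>w$ and $t(m)\ge w^2$.

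For the first claim take $m=\poly(w)$. For the third take $m=2^{\lceil\delta'w\rceil}$ with $\delta'$ small. For the second, 3SAT on $\nu$ variables reduces to \CHC with $w\le\nu^{C/4}$ for some constant $C$, and we take $m=2^{\lceil\sqrt\nu\rceil}$.
\end{proof}

We now return to the worst-case threshold. For $t=1$, \PW for Borda can be solved in polynomial time~\cite{DM17}. For $t=2$, Theorem~\ref{thm:alg} has failure probability $O(n^{-1/2})$. The next theorem shows that this exponent is optimal.

\begin{theorem}\label{thm:lwe}
Assume Hypothesis~\ref{hyp:lwe}, and let $A$ and $\delta$ be positive constants. For Borda with $t=2$, no errorless polynomial time algorithm has failure probability at most $m^An^{-1/2-\delta}$. Consequently, no exact algorithm has expected running time $\poly(m,n)$ on $\PP^\eps$ for every $\PP$ with $t=2$.
\end{theorem}

Let $(H,u)$ be given as in Hypothesis~\ref{hyp:lwe}, and write $q=4k-1$. Each rival $v$ will have a \emph{weight} $\theta(v)\in\{0,1,2,3\}$ and a \emph{label} $g(v)\in\ZZ_q^d$. We extend $\theta$ and $g$ linearly to formal integer combinations of rivals. We also designate certain triples $(x;y,z)$ of rivals as \emph{levers}. The \emph{vector} of a lever is $y+z-2x$. Every lever will satisfy
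\begin{equation}\label{eq:lever}
\theta(y)>\theta(x),\qquad\theta(y+z-2x)=0,\qquad g(y+z-2x)=0.
\end{equation}

\textbf{Candidates.} Let $\mathbf 1_i$ be the $i$th unit vector of $\ZZ_q^d$. We begin with rivals $o,a,p$ of weights $0,1,2$ and label $0$, together with the lever $(a;p,o)$. For $1\le i\le d$ we add a rival $p_i$ of weight $2$ and label $\mathbf 1_i$.

An \emph{$i$-step} from a rival $v$ of weight $1$ creates two new rivals. The first, $v'$, has weight $3$ and label $-g(v)$. The second, $v''$, has weight $1$ and label $g(v)+2\cdot\mathbf 1_i$. The step adds the levers $(p;v',v)$ and $(p_i;v',v'')$, and it ends at $v''$. A \emph{walk} is a sequence of steps that starts at $a$. We create the following walks.
\begin{itemize}
\item For each $i\le d$, a walk of $k$ $i$-steps. Call its end $a_i$, and add the lever $(a_i;p_i,o)$. This lever satisfies~\eqref{eq:lever} because $4k\equiv1\pmod q$.
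\item For each $j\le2d$, a walk whose end $b_j$ is labeled by the $j$th column of $H$. Since $q$ is odd, we can use between $1$ and $q$ $i$-steps for each $i$.
\end{itemize}
Including $c$, the number of candidates satisfies $q\le m=O(d^5)$. There are at most $m$ levers. From now on we omit the coordinate of $o$ from all formal combinations.

\begin{lemma}\label{lem:gen}
If an integer combination $r$ of rivals has $\theta(r)=0$ and $g(r)=0$, then it is an integer combination of lever vectors, with coefficients of absolute value at most $3m\|r\|_1$.
\end{lemma}

\begin{proof}
Put $\xi_i=p_i-p$. Modulo the two levers of an $i$-step, we have $v'\equiv2p-v$ and $v''\equiv v+2\xi_i$. So every rival is congruent to a combination of $a,p,\xi_1,\dots,\xi_d$ whose coefficients have absolute sum at most $m+3$. The congruence uses only levers on the walk of that rival, each with coefficient $0$ or $\pm1$. Hence
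\[ r\equiv\alpha a+\beta p+\textstyle\sum_i\lambda_i\xi_i,\qquad|\beta|+\sum_i|\lambda_i|\le(m+3)\|r\|_1. \]
Both $\theta$ and $g$ vanish on lever vectors. So $\alpha=-2\beta$, and $q$ divides each $\lambda_i$.

Now $p-2a$ is a lever vector. Since $a_i\equiv a+2k\xi_i$, the vector of $(a_i;p_i,o)$ is congruent to $(p-2a)-q\xi_i$. So $q\xi_i$ is a combination of lever vectors with coefficients of absolute value at most $2$. Altogether, each lever is used with a coefficient of absolute value at most $\|r\|_1+|\beta|+2\sum_i|\lambda_i|\le3m\|r\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
The second statement follows from the first. Indeed, stop an exact algorithm after $n$ times the bound on its expected running time. By Markov's inequality, the failure probability is at most $1/n$.

For the first statement, we use the assumed algorithm to distinguish $u=He$ from uniform $u$. All asymptotics are as $d\to\infty$. Put $K=2m^{\beta}$ for a large integer constant $\beta\ge12$, and let $W=\lceil m^4\sqrt K\rceil$ and $J=2\lceil2d/(1-\eps)\rceil$.

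\textbf{Votes.} The profile $\PP_0$ has four kinds of votes. Whatever is not specified is ordered in a fixed way.
\begin{enumerate}
\item For each lever $(x;y,z)$, there are $K$ copies of a vote in which $x,y,z$ are consecutive, $y\succ z$, and only $\{x,y\}$ and $\{x,z\}$ are undetermined. This is the shape of vote used in~\cite{DM17}. Its \emph{extreme} completions are $x\succ y\succ z$ and $y\succ z\succ x$, and its \emph{middle} completion is $y\succ x\succ z$. We add $K/2$ copies of the reverse of each extreme completion.
\item For each $j\le2d$, there are $J$ copies of a vote in which only $\{a,b_j\}$ is undetermined. We add $J/2$ copies of the reverse of each of its two completions, which we also call extreme.
\item There are $K$ copies of each of two complete votes that rank $o$ last and rank the other candidates in opposite orders.
\item There are $W$ copies of a complete vote with $a$ immediately above $o$, and $W$ copies of its reverse.
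\end{enumerate}
Thus $K\le n\le3mK$. For $0<h\le W$, obtain $\PP_h$ from $\PP_0$ by exchanging $a$ and $o$ in the first $h$ copies of the first vote in item~4. Obtain $\PP_{-h}$ by doing so in the first $h$ copies of its reverse.

A \emph{noise outcome} $\omega$ says which of the $n$ votes are replaced, and by what. We apply the same outcome to every $\PP_h$ and call the result $\PP_h^\omega$. Its \emph{reference completion} splits the surviving copies of each partial vote as evenly as possible between the two extreme completions, in a fixed way. Let $r_h(v)$ be the score of $c$ minus that of $v$ in this completion. Since $c$ is in no undetermined pair, $c$ wins a completion exactly when each rival $v$ gains at most $r_h(v)$ points relative to the reference.

\textbf{Good outcomes.} Call $\omega$ \emph{good} if the following two conditions hold. First, at least a fraction $(1-\eps)/2$ of the copies survive for each partial vote in items 1 and 2, and for each vote in item~4. Second,
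\[ r_0(o)\ge2K,\qquad|r_0(v)|\le m^2\sqrt K\quad\text{for all }v\ne o. \]
A random outcome is good with probability $1-o(1)$. The first condition follows from Chernoff bounds. For the second, count each surviving partial vote as the average of its extreme completions, which changes each $r_0(v)$ by $O(m)$. Then $r_0(v)$ is a sum of $n$ independent terms in $[-m,m]$. Its mean is $0$ for $v\ne o$ and $(1-\eps)mK$ for $v=o$. Hoeffding's inequality finishes the argument.

Let $\omega$ be good. As $h$ runs from $-W$ to $W$, each surviving copy in item~4 that is altered increases $r_h(a)$ by one and decreases $r_h(o)$ by one. So $g(r_h)$ is constant, and $\theta(r_h)$ grows in steps of $0$ or $1$. Since $|\theta(r_0)|\le3m^3\sqrt K<(1-\eps)W/2$, some $h$ satisfies
\begin{equation}\label{eq:tight}
\theta(r_h)=0,\qquad\|r_h\|_1\le4m^3\sqrt K,\qquad r_h(o)\ge K.
\end{equation}
Fix such an $h$. We relate $\PP_h^\omega$ to the equation $He=g(r_0)$.

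\textbf{Forward direction.} Suppose $g(r_0)=He$ with $\|e\|_\infty\le d$. At least $2d$ copies of each partial vote in item~2 survive. By switching some of them, we change the scores by $\sum_je_j(b_j-a)$. The remainder $r=r_h-\sum_je_j(b_j-a)$ has $\theta(r)=0$, $g(r)=0$, and $\|r\|_1\le5m^3\sqrt K$.

By Lemma~\ref{lem:gen}, $r$ is a combination of lever vectors with coefficients of absolute value at most $15m^4\sqrt K=o(K)$. Switching a vote in item~1 between its extreme completions adds or subtracts its lever vector, and $\Omega(K)$ switches are available in each direction. So we can make every rival $v\ne o$ gain exactly $r_h(v)$. The rival $o$ gains at most $15m^5\sqrt K\le K$. Hence $c$ is a possible winner.

\textbf{Reverse direction.} Suppose $c$ wins a completion, and let $\Gamma$ be the vector of gains relative to the reference. Then $\Gamma\le r_h$ in each coordinate, so $\theta(\Gamma)\le0$. By~\eqref{eq:lever}, switching between extreme completions contributes zero to $\theta(\Gamma)$, while each middle completion contributes $\theta(y)-\theta(x)>0$. So no middle completion occurs, and $\theta(\Gamma)=0$. Every rival other than $o$ has positive weight, and therefore $\Gamma=r_h$.

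Lever vectors have label zero, so only the votes in item~2 contribute to $g(\Gamma)$. Hence $g(r_0)=g(\Gamma)=He$ for some integer vector $e$ with $\|e\|_\infty\le J$.

\textbf{Planting $u$ in the noise.} Sample $\omega$. Let $N_i$ be the number of replacement votes whose first two candidates are $p$ and $p_i$, in either order. Its mean is $2\eps n/(m(m-1))$, so with probability $1-o(1)$ we have $N_i\ge dq^2$ for all $i$. Condition on everything except the order of the first two candidates in these votes. The coordinates of $g(r_0)$ are then independent. The $i$th is a constant minus a binomial variable with parameters $N_i$ and $1/2$, reduced modulo $q$. Its nontrivial Fourier coefficients have absolute value at most $\cos(\pi/q)^{N_i}=e^{-\Omega(d)}$. So $g(r_0)$ is within total variation distance $o(1)$ of uniform.

Now resample these orders conditioned on $g(r_0)=u$. This is done by rejection sampling, separately for each $i$, with $O(q)$ expected trials. If some $N_i$ is less than $dq^2$ or some $i$ needs more than $dq$ trials, we abort. This has probability $o(1)$. When $u$ is uniform, the resampled outcome $\omega$ is within total variation distance $o(1)$ of true noise.

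\textbf{The distinguisher.} If $\omega$ is good, compute $h$ satisfying~\eqref{eq:tight} and run the algorithm on $(\PP_h^\omega,c)$. Output ``uniform'' if the algorithm answers \NO. In all other cases output ``planted''.

If $u=He$ with $\|e\|_\infty\le d$, we never output ``uniform'', by the forward direction and because the algorithm is errorless.

Let $u$ be uniform. Then $\omega$ is good with probability $1-o(1)$. The probability that $u=He$ for some $e$ with $\|e\|_\infty\le J$ is at most $(2J+1)^{2d}/q^d=o(1)$. So by the reverse direction, the correct answer is \NO with probability $1-o(1)$. The index $h$ depends on $\omega$, so we bound the probability that the algorithm gives up on any of the $2W+1$ profiles $\PP_h^\omega$. It is at most
\[ (2W+1)\,m^An^{-1/2-\delta}+o(1)=O(m^{A+4}K^{-\delta})+o(1), \]
which is $o(1)$ when $\beta>(A+4)/\delta$. Our distinguisher runs in polynomial time and has advantage $1-o(1)$, contradicting Hypothesis~\ref{hyp:lwe}.
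\end{proof}

\subsection{Copeland$^\alpha$ and Maximin Voting Rules}

Under a scoring rule, the score totals for which $c$ wins form a convex set. Under the next two rules, one has to choose which opponent defeats each rival, and this choice remains hard when all margins are blurred.

\begin{theorem}\label{thm:pairwise}
For maximin, and for Copeland$^\alpha$ with any $\alpha\in[0,1]$, no polynomial time algorithm succeeds for all large $m$ and $n$ with $t=2$, unless $\NP\subseteq\BPP$.
\end{theorem}

\begin{proof}
We reduce from 3SAT in which every literal occurs exactly twice, which is \NP-complete~\cite{BKS03}. The candidates include $c$, a candidate $z$, all literals, and all clauses. Put $\lambda=1$ for maximin and $\lambda=0$ for Copeland. We describe a mixture of individual votes.

For each clause $C$ and each literal $\ell\in C$, take with weight $1$ a vote in which $\ell,C,z$ are consecutive, $C\succ z$, and only $\{\ell,C\}$ and $\{\ell,z\}$ are undetermined. In a completion, let $a_{\ell C}$ and $b_{\ell C}$ be the fractions of the copies of this vote with $\ell\succ C$ and with $\ell\succ z$. Then $a_{\ell C}\le b_{\ell C}$. Certain pairs, listed below, are \emph{free}. For each of them, take with weight $2$ a vote in which only that pair is undetermined.

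By McGarvey's construction~\cite{McG53}, two complete votes of suitable weight shift any one margin by any desired amount and leave the others unchanged. We use this to make the margin of each free pair range over $[-2,2]$, to give the remaining pairs the fixed margins listed below, and to obtain
\[ \DD(\ell,C)=\lambda-\tfrac43+2a_{\ell C}\quad(\ell\in C),\qquad\DD(z,\ell)=\lambda+\tfrac23-2\sum_{C\ni\ell}b_{\ell C}. \]
The mixture has $O(m^2)$ votes and total weight $O(m^3)$. Let $\PP$ consist of $n=2m^{13}+1$ draws. Apply Observation~\ref{obs:sample} with $\xi=m^{-3}$ to the number of surviving copies of each vote and to the margins of the replacement votes. With probability $1-o(1)$, the normalized margins in every completion of $\PP^\eps$ are within $o(1)$ of the stated values. Assume this. Then
\begin{equation}\label{eq:conflict}
\DD(\ell,C)\ge\lambda-o(1)\quad\Longrightarrow\quad\DD(z,\ell)\le\lambda-\tfrac23+o(1)\qquad(\ell\in C).
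\end{equation}
Given a satisfying assignment, we always complete the votes so that $a_{\ell C}=b_{\ell C}=1$ for true literals and $a_{\ell C}=b_{\ell C}=0$ for false ones.

\textbf{Maximin.} Add a candidate $z'$. The free pairs are the pairs $\{\ell,\bar\ell\}$. Set $\DD(z',c)=1$ and $\DD(c,z)=\DD(z,z')=2$, and set all other fixed margins to zero. The worst defeat of $c$ has margin $1\pm o(1)$, and $c$ wins exactly when every rival suffers a defeat at least as large.

If the formula is satisfiable, let each false literal beat its negation by $2$. Each false literal loses to $z$ by $5/3$, and each clause loses to a true literal by $5/3$, up to $o(1)$. So $c$ wins.

Conversely, suppose $c$ wins. Each clause loses by at least $1-o(1)$ to one of its literals. Call such literals \emph{active}. An active literal $\ell$ loses by at most $1/3+o(1)$ to any clause, and by~\eqref{eq:conflict} the same holds for $z$. So it must lose to $\bar\ell$. Hence $\ell$ and $\bar\ell$ are never both active, and making the active literals true satisfies the formula.

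\textbf{Copeland.} Since $n$ is odd, no margin is zero and $\alpha$ plays no role. Add three \emph{helpers} for each variable. The free pairs consist of a helper and one of the two literals of its variable. Call a pair \emph{open} if it is undetermined in some vote. Let $M$ be the number of candidates so far. Give each literal a \emph{budget} of $3$, each helper $1$, each clause its number of distinct literals minus $1$, the candidate $z$ a budget of $M$, and $c$ a budget of $0$.

All fixed margins are $\pm1$. Orient the fixed pairs among these $M$ candidates arbitrarily, and add $10M+1$ dummies that form a regular tournament. Let each of the $M$ candidates beat just enough dummies that its number of wins in fixed pairs is $9M$ minus its budget. A dummy has at most $6M$ wins. So $c$ wins exactly when no candidate wins more open pairs than its budget.

If the formula is satisfiable, let each helper lose to its false literal and beat its true literal. In open pairs, a true literal beats only $z$ and at most two clauses, a false literal beats only its three helpers, and each clause loses at least once. So $c$ wins.

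Conversely, suppose $c$ wins. Each clause loses to one of its literals, which we again call active. By~\eqref{eq:conflict}, an active literal also beats $z$. Each helper loses to at least one of its literals. If $\ell$ and $\bar\ell$ were both active, they would together win at least $4+3$ open pairs, which exceeds their joint budget of $6$. So making the active literals true satisfies the formula.

In both cases, the assumed algorithm decides satisfiability with probability $3/4-o(1)$.
\end{proof}

\section{Conclusion}

Noise changes how much missing information an election can tolerate. With enough voters, every scoring rule tolerates order $\log^2m$ undetermined pairs per vote, and almost constant rules tolerate any number. For broad rules the order $\log^2m$ is exact under Hypothesis~\ref{hyp:xor}. The worst-case threshold of two pairs remains in force for Copeland and maximin unless $\NP\subseteq\BPP$, and for the expected running time of Borda under Hypothesis~\ref{hyp:lwe}.

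Our exact lower bound rests on an average-case hypothesis. From the randomized Exponential Time Hypothesis we obtain only some power of $\log m$, and it would be good to obtain the power two. We have also not determined the noisy threshold for Bucklin, or for scoring rules that are neither broad nor almost constant.

\end{document}
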